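\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ms}[1]{\Vert #1\Vert_{\mathrm{ms}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the mean-square consistency\\ of the $f$-truncated $\mathrm{M}^2$-periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Falconi, Ferrante and Zorzi proved that a suitably truncated periodogram is uniformly mean-square consistent for every multivariate and multidimensional ($\mathrm{M}^2$) random field generated by a BIBO stable filter from white Gaussian noise. We derive their theorem from the triangle inequality, which removes the filter, and Pythagoras' theorem, which handles the noise. No fourth-order moment has to be computed. One argument covers biased and unbiased sample covariances and real and complex signals. It does not use Gaussianity, and it allows a truncation point $o(N)$ in place of $o(\sqrt N)$.
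\end{abstract}

\noindent\emph{Key words:} Consistency, Periodogram, Random fields, Spectral estimation

\section{Introduction}

Many procedures in system identification and signal processing begin by estimating the spectral density of a stationary signal from finitely many samples \cite{SM}. The periodogram is the natural first attempt, but its variance does not vanish as the record grows. The most direct remedy is to keep only the sample covariances whose lag is at most $f(N)$, where $N$ is the length of the record.

Falconi, Ferrante and Zorzi \cite[Theorems 1--4]{FFZ} showed that this $f$-truncated periodogram is mean-square consistent, uniformly in frequency, when $f(N)\to\infty$ and $f(N)^2/N\to0$. Their result applies to any vector-valued field on $\Zbb^d$ obtained by passing white Gaussian noise through a BIBO stable filter. Their proof expands the second moment of each sample covariance as a sum over two sites, four filter indices and six matrix indices, and evaluates the fourth moments of the noise case by case. The errors are then added over the lags, with separate arguments for the unbiased and the biased normalization.

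This paper gives a proof in three short steps. The triangle inequality takes the filter out of the centered estimator \emph{before anything is squared}. What remains is a sum of centered products of two noise samples, in which each term is orthogonal to all the others but at most one, so its mean square is bounded by counting terms. The bias vanishes by dominated convergence.

The literature already offers two routes that are shorter than the one in \cite{FFZ}. The first expresses the fourth moments of the signal through Isserlis' formula, or its version with cumulants, and then estimates the resulting multiple sums of products of covariances; see \cite{Parzen,Hannan} and, for vector-valued fields, \cite{KSH}. The second writes the entries of the estimator as quadratic forms in the stacked data, applies a variance formula or a concentration inequality for such forms, and bounds the operator norm of the block Toeplitz covariance matrix; see \cite[Corollary 2.4]{Yaskov} and \cite{Lamperski}. On both routes the work lies in controlling the correlation between different samples of the signal. Our variance bound has no such step. It uses no moment formula and no Toeplitz matrix, and it never passes to the entries of a matrix.

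The ingredients are old. The orthogonality is the one behind Hoeffding's variance calculation for $U$-statistics \cite{Hoeffding}, and moment bounds for quadratic forms in independent variables go back at least to \cite{Whittle}. Transferring an estimate term by term from the noise to the output of a filter is a familiar device \cite[Sections 7.3 and 10.3]{BD}. Its closest use known to us is by Jansson \cite{Jansson}, who works lag by lag with causal time series at frequency zero. The condition $f(N)/N\to0$ is also classical for lag-window estimators \cite{Parzen,Hannan,Yaskov}. Our contribution is the proof obtained by applying the device to the whole estimator at once. It is self-contained and invokes no result of the works just cited.

Section~\ref{sec:1d} states the result for time series and shows that the conditions on $f$ are sharp. Section~\ref{sec:md} contains the general theorem with its complete proof, and can be read directly once condition \eqref{eq:f} is noted. Section~\ref{sec:conc} draws conclusions.

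\medskip
\noindent\emph{Notations:} We write $A^\top$ for the transpose of $A$, $A^*$ for its conjugate transpose and $\Vert A\Vert$ for its Frobenius norm, so that $\Vert AB\Vert\le\Vert A\Vert\,\Vert B\Vert$. Square-integrable random matrices of a given size form a Hilbert space with inner product $\E\operatorname{tr}(AB^*)$ and norm $\ms{A}:=(\E\Vert A\Vert^2)^{1/2}$. Orthogonality always refers to this inner product. The Kronecker symbol is $\delta_{st}$.

\section{Unidimensional case}\label{sec:1d}

Let $\eb$ be a normalized white Gaussian noise with values in $\Rbb^p$, and let
\begin{equation}\label{eq:model1}
\yb(t)=\sum_{\sigma\in\Zbb}M(\sigma)\eb(t-\sigma),\qquad M(\sigma)\in\Rbb^{m\times p},\qquad \sum_{\sigma\in\Zbb}\Vert M(\sigma)\Vert<\infty .
\end{equation}
The filter need not be causal. The covariances of $\yb$ are $R_k:=\E\yb(t+k)\yb(t)^\top$, and its spectral density is $\Phi(e^{i\theta}):=\sum_{k\in\Zbb}R_ke^{-ik\theta}$. Given $\yb(1),\dots,\yb(N)$ and an integer $0\le n<N$, put
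\[
\hat R_k:=\frac1{D_k}\sum_{t=1}^{N-k}\yb(t+k)\yb(t)^\top,\qquad \hat R_{-k}:=\hat R_k^\top,\qquad 0\le k\le n,
\]
where $D_k=N-k$ (unbiased estimates) or $D_k=N$ (biased estimates). The $f$-truncated periodogram is $\hat\Phi(e^{i\theta}):=\sum_{|k|\le n}\hat R_ke^{-ik\theta}$ with $n=f(N)$. We require the integer-valued function $f$ to satisfy
\begin{equation}\label{eq:f}
f(N)\to\infty\qquad\text{and}\qquad \frac{f(N)}{N}\to0\qquad\text{as }N\to\infty .
\end{equation}
In particular, $f(N)<N$ for large $N$. Every function admitted in \cite{FFZ} satisfies \eqref{eq:f}.

\begin{theorem}\label{th:1d}
Under \eqref{eq:model1} and \eqref{eq:f}, and for either choice of $D_k$,
\[
\lim_{N\to\infty}\ \sup_{\theta\in[0,2\pi)}\E\Vert\Phi(e^{i\theta})-\hat\Phi(e^{i\theta})\Vert^2=0 .
\]
\end{theorem}

This is a special case of Theorem~\ref{th:main}, which is proved in the next section.

\begin{remark}
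Neither condition in \eqref{eq:f} can be weakened; for the second one this is noted in \cite{Yaskov}. By Parseval's identity, the supremum in Theorem~\ref{th:1d} is at least the sum of the mean squares of the Fourier coefficients of $\Phi-\hat\Phi$. Take $m=p=1$. If $f(N)\le K$ for infinitely many $N$, then for $\yb(t)=\eb(t)+\eb(t-K-1)$ and those $N$ this sum is at least $R_{K+1}^2=1$. For $\yb=\eb$ it is at least $2\sum_{k=1}^n(N-k)/D_k^2\ge n/N$.
\end{remark}

\section{Multidimensional Random Processes}\label{sec:md}

We treat real and complex fields together. Let $\eb(t)$, $t\in\Zbb^d$, be independent random vectors in $\Cbb^p$ such that, for some finite $\kappa$ and all $t$,
\begin{equation}\label{eq:noise}
\E\eb(t)=0,\qquad \E\eb(t)\eb(t)^*=I,\qquad \E\Vert\eb(t)\Vert^4\le\kappa .
\end{equation}
Normalized white Gaussian noise, real or circular complex, has these properties. The signal is
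\begin{equation}\label{eq:model}
\yb(t)=\sum_{\sigma\in\Zbb^d}M(\sigma)\eb(t-\sigma),\qquad M(\sigma)\in\Cbb^{m\times p},\qquad \mu:=\sum_{\sigma\in\Zbb^d}\Vert M(\sigma)\Vert<\infty .
\end{equation}
Its covariances are $R_k:=\E\yb(t+k)\yb(t)^*=\sum_\sigma M(\sigma+k)M(\sigma)^*$, so that $\sum_k\Vert R_k\Vert\le\mu^2$. Its spectral density is
\[
\Phi(e^{i\theta}):=\sum_{k\in\Zbb^d}R_k\,e^{-i\langle k,\theta\rangle},\qquad \theta\in\Tbb^d:=[0,2\pi)^d ,
\]
where $\langle k,\theta\rangle:=\sum_j k_j\theta_j$.

The field is observed on the cube $\{1,\dots,N\}^d$. Let $0\le n<N$ and $\Lambda_n:=\{-n,\dots,n\}^d$. For $k\in\Lambda_n$, let $\Xi_k$ be the set of sites $t$ such that both $t$ and $t+k$ lie in the cube. It has $N_k:=\prod_{j=1}^d(N-|k_j|)$ elements. The $f$-truncated periodogram is
\begin{equation}\label{eq:est}
\hat\Phi(e^{i\theta}):=\sum_{k\in\Lambda_n}\sum_{t\in\Xi_k}\frac{e^{-i\langle k,\theta\rangle}}{D_k}\,\yb(t+k)\yb(t)^*,\qquad n=f(N),
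\end{equation}
where $D_k=N_k$ for the unbiased sample covariances and $D_k=N^d$ for the biased ones. In both cases
\begin{equation}\label{eq:D}
(N-n)^d\le N_k\le D_k\le N^d .
\end{equation}

\begin{theorem}\label{th:main}
Let $\yb$ be given by \eqref{eq:model}, with independent noise satisfying \eqref{eq:noise}, and let $f$ satisfy \eqref{eq:f}. Then, for either choice of $D_k$, the error $\Delta:=\Phi-\hat\Phi$ satisfies
\[
\lim_{N\to\infty}\ \sup_{\theta\in\Tbb^d}\E\Vert\Delta(e^{i\theta})\Vert^2=0 .
\]
\end{theorem}

\begin{proof}
Fix $\theta$ and omit it from the notation.

\smallskip
\emph{Step 1: the filter.} Set $X(s,t):=\eb(s)\eb(t)^*-\delta_{st}I$, the centered product of two noise samples. The series \eqref{eq:model} converges absolutely in fourth mean, so the product of two such series converges absolutely in mean square. We may therefore insert \eqref{eq:model} into \eqref{eq:est} and subtract the mean term by term. This gives
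\[
\hat\Phi-\E\hat\Phi=\sum_{\sigma,\tau\in\Zbb^d}M(\sigma)\,Z_{\sigma,\tau}\,M(\tau)^*,
\qquad
Z_{\sigma,\tau}:=\sum_{k\in\Lambda_n}\sum_{t\in\Xi_k}\frac{e^{-i\langle k,\theta\rangle}}{D_k}\,X(t+k-\sigma,\,t-\tau).
\]
By the triangle inequality,
\begin{equation}\label{eq:filter}
\ms{\hat\Phi-\E\hat\Phi}\le\mu^2\,\sup_{\sigma,\tau}\ms{Z_{\sigma,\tau}} .
\end{equation}

\smallskip
\emph{Step 2: the noise.} Centering does not increase the mean square, so
\[
\ms{X(s,t)}^2\le\E\big[\Vert\eb(s)\Vert^2\Vert\eb(t)\Vert^2\big]\le\kappa .
\]
Averaging $X(s,t)$ over $\eb(s)$ alone, or over $\eb(t)$ alone, gives zero, whether or not $s=t$. Hence $X(s,t)$ and $X(s',t')$ are orthogonal whenever $\{s,t\}\ne\{s',t'\}$: some site belongs to only one of the two sets, and by independence we may average first over the noise at that site.

Different terms of $Z_{\sigma,\tau}$ involve different ordered pairs of sites. They therefore fall into mutually orthogonal groups of at most two terms. Pythagoras' theorem, the inequality $\ms{A+B}^2\le2\ms{A}^2+2\ms{B}^2$ and \eqref{eq:D} yield
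\begin{equation}\label{eq:count}
\ms{Z_{\sigma,\tau}}^2\le2\kappa\sum_{k\in\Lambda_n}\frac{N_k}{D_k^2}\le2\kappa\Big(\frac{2n+1}{N-n}\Big)^d .
\end{equation}

\smallskip
\emph{Step 3: the bias.} By \eqref{eq:est}, $\E\hat\Phi=\sum_kw_kR_ke^{-i\langle k,\theta\rangle}$, where $w_k:=N_k/D_k\in[0,1]$ for $k\in\Lambda_n$ and $w_k:=0$ otherwise. Together with \eqref{eq:filter} and \eqref{eq:count}, this gives
\begin{equation}\label{eq:bound}
\E\Vert\Delta\Vert^2=\ms{\hat\Phi-\E\hat\Phi}^2+\Vert\Phi-\E\hat\Phi\Vert^2
\le2\kappa\mu^4\Big(\frac{2n+1}{N-n}\Big)^d+\Big(\sum_{k\in\Zbb^d}(1-w_k)\Vert R_k\Vert\Big)^2 .
\end{equation}
The right-hand side does not depend on $\theta$. Its first term tends to zero because $n/N\to0$. Since $n\to\infty$, each fixed $k$ eventually lies in $\Lambda_n$, and then $w_k\ge N_k/N^d\to1$. As $\sum_k\Vert R_k\Vert<\infty$, the second term tends to zero by dominated convergence.
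\end{proof}

With real Gaussian noise and a real filter, Theorem~\ref{th:main} gives Theorems~2 and~3 of \cite{FFZ}, and for $d=1$ their Theorem~1. With circular complex Gaussian noise it gives their Theorem~4. Nothing in the rest of the paper is needed for these results.

\begin{remark}
Theorem~4 of \cite{FFZ} speaks of circular white noise, and we read it under the standing Gaussian assumption of that paper. Some assumption beyond second moments is necessary. Indeed, multiply a whole circular white Gaussian noise by a single independent factor, equal to $0$ or $\sqrt2$ with equal probabilities. The result is still circular and white with unit variance, but $\hat\Phi\equiv0$ with probability at least $1/2$ for every $N$.
\end{remark}

\begin{remark}
Remark~4 of \cite{FFZ} proposes a variant in which only $\sum_\sigma\Vert M(\sigma)\Vert^2<\infty$ is assumed and the mean-square error is integrated over $\theta$. We do not reprove it, because it needs a further hypothesis. Let $d=m=p=1$, and let $M$ be the sequence of Fourier coefficients of $|\theta-\pi|^{-1/3}$, which is real and square summable. Then $\Phi=|\theta-\pi|^{-2/3}$ is not square integrable. Since $\hat\Phi$ is a trigonometric polynomial, the integrated squared error is infinite for every $N$.
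\end{remark}

\subsection{Gaussian fields with summable covariances}

The introduction of \cite{FFZ} announces consistency for Gaussian fields under the sole condition $\sum_k\Vert R_k\Vert<\infty$, while the theorems there assume a BIBO stable filter. The announced form follows from Theorem~\ref{th:main} by adding white noise to the data.

\begin{theorem}
Let $\yb$ be a zero-mean stationary Gaussian field on $\Zbb^d$ with $m$ components, real or circular complex, such that $\sum_k\Vert R_k\Vert<\infty$. If $f$ satisfies \eqref{eq:f}, then the conclusion of Theorem~\ref{th:main} holds for $\yb$.
\end{theorem}

\begin{proof}
Choose $\rho>\sum_k\Vert R_k\Vert$. Let $\zb:=\yb+\sqrt\rho\,\vb$, where $\vb$ is a normalized white Gaussian noise independent of $\yb$ and of the same type, real or circular. The sum of the norms of the Fourier coefficients is a complete submultiplicative norm, so the binomial series
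\[
W:=\sqrt\rho\,\sum_{j\ge0}\binom{1/2}{j}\Big(\frac{\Phi}{\rho}\Big)^j
\]
converges in that norm. Thus the Fourier coefficients $M(\sigma)$ of $W$ are absolutely summable, and they are real if $\yb$ is real. Since $W$ is Hermitian, $WW^*=W^2=\rho I+\Phi$, which is the spectral density of $\zb$. Hence the Gaussian field $\zb$ has the same law as a field of the form \eqref{eq:model}, and Theorem~\ref{th:main} applies to its estimation error $\Delta_{\zb}$.

Now $\E[\zb(s)\zb(t)^*\mid\yb]=\yb(s)\yb(t)^*+\rho\,\delta_{st}I$ and $D_0=N_0$. Therefore $\E[\hat\Phi_{\zb}\mid\yb]=\hat\Phi_{\yb}+\rho I$, that is, $\E[\Delta_{\zb}\mid\yb]=\Delta_{\yb}$. Jensen's inequality gives $\E\Vert\Delta_{\yb}\Vert^2\le\E\Vert\Delta_{\zb}\Vert^2$ at every $\theta$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The consistency of the $f$-truncated periodogram rests on two facts. Centered products of independent noise samples are orthogonal unless they involve the same sites, and a BIBO stable filter multiplies the resulting bound on the fluctuations by at most $\mu^2$. This proves the four theorems of \cite{FFZ} together, under weaker assumptions on the noise and on $f$, with the explicit estimate \eqref{eq:bound}. The triangle inequality loses in the constant, so the exact asymptotic variance still calls for the classical moment calculations.

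\end{document}
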